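# Nash Stability with Few Known Players: A Classification of Hedonic Preference Languages That Admit Three Enemies

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many compact representations of hedonic games, each player knows a bounded number of others and ignores the rest. We classify these representations with respect to Nash stability, under one assumption. Fix any finite set of preference types, that is, weak orders over the subsets of known players. Players choose their types and their known players independently. Assume that one type describes a player who knows at least three enemies and nobody else.

We show that the existence of a Nash-stable outcome can be decided in polynomial time if the partition into singletons is always stable, or if stable outcomes are always closed under common refinement. In every other case the problem is NP-complete. Both conditions can be read off the types. Under the same assumption, we determine exactly when existence can be tested with a constant number of queries in games of bounded degree. In all NP-complete cases, it is NP-hard, and takes linearly many queries, even to distinguish games with a stable outcome from games at linear distance from every such game.

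## 1 Introduction

In a hedonic game, players are partitioned into coalitions, and each player cares only about the members of their own coalition (Banerjee, Konishi and Sönmez, 2001; Bogomolnaia and Jackson, 2002). In a large population a player typically has an opinion on only a few others. A model then has to say how these opinions extend to coalitions.

Rey and Rey (2022) propose such an extension. Players rank a constant number of friends and enemies, and coalitions are compared by a Kendall-tau distance from this ballot. They prove that deciding the existence of a Nash-stable outcome is NP-complete. As future work they suggest other norms, other ordinal distances, and the study of distances between games.

Each new extension seems to call for a new algorithm or a new reduction. We ask instead which property of the preferences makes Nash stability hard. We answer this for arbitrary preferences over the known players, provided that a player may have three enemies and no friends. We also ask when a game with a stable outcome can be told apart from one that is far from having any.

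### 1.1 Related Work

NP-completeness of Nash stability is known for many particular representations. These include coalition lists (Ballester, 2004), additively separable games (Sung and Dimitrov, 2010), additive games with restricted values (Brandt, Bullinger and Tappe, 2022), and distance-based preferences (Rey and Rey, 2022). Ballots with friends, enemies and neutral players (FEN) are studied by Kerkmann et al. (2020). Our games are graphical in the sense of Peters (2016).

The closest general result is by Peters and Elkind (2015), who give sufficient conditions for NP-hardness that cover many representations. Their conditions are not a characterization and, as Rey and Rey point out, do not apply to the distance-based model. Complete classifications of equilibrium existence are known in a different setting, public goods games on networks (Papadimitriou and Peng, 2021; Gilboa, 2024).

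Whether a player wants to deviate depends only on which of a few players share a coalition. Nash stability is therefore a special case of constraint satisfaction over equality, which Bodirsky and Kára (2008) classified in the spirit of Schaefer (1978). Our polynomial-time algorithm is an instance of their tractable Horn case. Their hardness theorem does not transfer, because a game has exactly one constraint per player, and the player can always satisfy it by moving. Indeed, case 1 of Theorem 7 and Proposition 19 contain easy games whose constraint languages are hard. Our reductions use the familiar device of a player who flees from a pursuer, as do Rey and Rey.

Fichtenberger, Krivošija and Rey (2019) introduced property testing to graphical hedonic games. Their testers mainly concern the stability of a given coalition structure, whereas we test existence. We use the standard idea of cutting a sparse graph into small pieces (Benjamini, Schramm and Shapira, 2008). The dependency graph may be an expander, so we apply this idea to an auxiliary graph.

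### 1.2 Contribution

Section 3 defines two kinds of preferences, *follower* and *quorum* types, and states the classification (Theorem 7). Section 4 shows that these types lead to a polynomial-time algorithm. It also gives a constant-query tester when no player can force two other coalitions to merge.

Section 5 proves the lower bounds. Assume the three-enemy type is available and singletons are not always stable. Then a single type of any other kind makes the problem NP-complete, even with a linear gap.

Section 6 applies the theorem to FEN extensions, to additive preferences, and to distance-based preferences under any norm. It also shows that the classification fails if only one enemy is allowed, unless P = NP.

## 2 Preliminaries

### 2.1 Hedonic Games

**Definition 1.** A *type* of arity $k$ is a weak order over the subsets of the *positions* $\{1,\dots,k\}$. We represent it by a function $u$ with $u(\emptyset)=0$. A set $S$ is *positive* if $u(S)>0$ and *acceptable* if $u(S)\ge 0$.

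Let $\mathcal T$ be a finite set of types with maximum arity $d$. In a *$\mathcal T$-game* with $n$ players, each player $i$ has a type from $\mathcal T$ and fills its positions with distinct other players $i_1,\dots,i_k$, whom $i$ *knows*. The value of a coalition $C\ni i$ for $i$ is $u(\{j\mid i_j\in C\})$.

Knowing a player need not be mutual. The *dependency graph* joins two players if one knows the other, and the *degree* of a game is the maximum degree of this graph. The *scope* of $i$ consists of $i$ and the players $i$ knows.

A *coalition structure* is a partition of the players. We write $x\approx y$ if $x$ and $y$ share a coalition. A player is *content* if they gain neither by joining another coalition nor by being alone. A coalition structure is *Nash-stable* if all players are content. A set of players is *satisfiable* if some coalition structure makes all of them content.

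A coalition structure induces a partition of the scope of $i$. We call it the *configuration* of $i$ and write it as a partition of $\{0,1,\dots,k\}$, where $0$ stands for $i$. If $A\cup\{0\}$ is the block of $0$, then $A$ is the *own set* of $i$. Player $i$ is content if and only if $u(A)\ge0$ and $u(A)\ge u(B)$ for every other block $B$. In this case the configuration is *stable*.

An *enemy type* is a type with $u(S)<0$ for all $S\neq\emptyset$. Such a player is content exactly if no known player is in their coalition.

**Example 2.** In the model of Rey and Rey, $\delta^+$ charges each missing friend one plus the number of friends ranked strictly lower. Similarly, $\delta^-$ charges each present enemy one plus the number of enemies ranked strictly higher. Coalitions are compared by $\delta^++\delta^-$, or by another norm of $(\delta^+,\delta^-)$. Under every norm, a ballot with enemies only gives an enemy type. A ballot with three friends $a\rhd b\rhd c$ and no enemies gives the additive type with values $3,2,1$.

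### 2.2 Distance Between Games

The *instability* $\iota(G)$ of a game $G$ is the least number of discontent players in any coalition structure. Equivalently, it is the least number of players whose preferences must be replaced to obtain a game with a Nash-stable outcome. Indeed, the discontent players can be made indifferent between all coalitions. Conversely, the unchanged players are content in $G$ whenever they are content in the new game. In particular, $\iota(G)$ bounds from below the total Hausdorff–Kendall-tau distance to any profile of ballots with a stable outcome.

A *query* to a player returns their type, the players in their positions, and the players who know them. An *$\varepsilon$-tester* for games of degree at most $\Delta$ is a randomized algorithm that is given $n$ and makes queries. With probability at least $2/3$, it accepts if $\iota(G)=0$ and rejects if $\iota(G)\ge\varepsilon n$.

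We use two known results. There are constants $\Delta_0$ and $\varepsilon_0>0$ such that the following holds for graphs with $m$ vertices and degree at most $\Delta_0$.

* **(F1)** It is NP-hard to distinguish 3-colourable graphs from graphs in which every 3-colouring has at least $\varepsilon_0m$ monochromatic edges (Petrank, 1994). This task also needs $\Omega(m)$ neighbour queries (Bogdanov, Obata and Trevisan, 2002).
* **(F2)** The same task for two colours needs $\Omega(\sqrt m)$ neighbour queries (Goldreich and Ron, 2002).

Both query bounds hold for adaptive algorithms with two-sided error.

## 3 The Classification

### 3.1 Follower and Quorum Types

**Definition 3.** A type is a *follower type* if it has a position $j$ such that $u(S)>u(T)$ for all disjoint sets $S,T$ with $j\in S$. Here $T$ may be empty.

A type is a *quorum type* if

* **(Q1)** no singleton is positive,
* **(Q2)** supersets of positive sets are positive, and any two positive sets intersect, and
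* **(Q3)** the intersection of two acceptable sets is acceptable.

A follower is content exactly if they are together with the player in position $j$. By (Q2), a quorum player is content exactly if their own set is acceptable and no other block is positive. Enemy types are quorum types.

**Lemma 4.** *For a follower or quorum type, the common refinement of two stable configurations is stable.*

*Proof.* This is clear for followers. For a quorum type, the own set in the refinement is acceptable by (Q3). Every other block has the form $B\cap B'$, where at least one of $B,B'$ is not the block of $0$ in its configuration. That block is not positive, so by (Q2) neither is $B\cap B'$. ∎

Consequently, if a configuration $M$ of such a type has a stable coarsening, it has a finest one. We denote it by $M^*$. It refines every stable coarsening of $M$.

**Definition 5.** A follower or quorum type is *linking* if, for some configuration $M$, the configuration $M^*$ exists and merges two blocks of $M$ neither of which contains $0$.

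Thus, for a type that is not linking, $M^*$ arises by merging the block of $0$ with at most one other block.

**Example 6.** The additive type with values $2,1$ is a follower type. The type with values $3,2,1$ is neither a follower type nor a quorum type, since $u(\{1\})=u(\{2,3\})>0$.

Consider a player who wants to be with at least three of five known players and is otherwise indifferent. This is a quorum type that is not linking. Follower and enemy types are not linking either.

Now consider a player who knows three others and has value $0$ for all or none of them, and $-1$ otherwise. This is a linking quorum type: once the player is with one of the three, the other two must join.

### 3.2 Main Theorem

**Theorem 7.** *Let $\mathcal T$ be a finite set of types that contains an enemy type of arity at least three.*

1. *If no type has a positive singleton, the partition into singletons is Nash-stable in every $\mathcal T$-game.*

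*Suppose now that some type has a positive singleton.*

2. *If all types are follower or quorum types and none is linking, the existence of a Nash-stable outcome can be decided in time $O(n^2)$. For all $\Delta$ and $\varepsilon>0$, there is an $\varepsilon$-tester whose number of queries is independent of $n$.*
3. *If all types are follower or quorum types and one is linking, existence can be decided in time $O(n^2)$. For some $\Delta$ and $\varepsilon>0$, every $\varepsilon$-tester needs $\Omega(\sqrt n)$ queries.*
4. *Otherwise, deciding existence is NP-complete. For some $\Delta$ and $\varepsilon>0$, it is NP-hard to distinguish $\iota(G)=0$ from $\iota(G)\ge\varepsilon n$ in games of degree at most $\Delta$, and every $\varepsilon$-tester needs $\Omega(n)$ queries.*

All constants may depend on $\mathcal T$. Case 1 is immediate from the definitions. The other cases follow from Propositions 8, 11, 13 and 16.

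## 4 Algorithms

Throughout this section, all types are follower or quorum types.

### 4.1 Deciding Existence

Start from the partition into singletons. In a *step*, we pick a discontent player whose configuration $M$ has a stable coarsening, and merge coalitions as prescribed by $M^*$. We say that this player *acts*. A *run* is a sequence of steps.

**Proposition 8.** *Every satisfiable set $S$ of players has a finest coalition structure $\Pi_S$ in which all its members are content. It is the result of a run of at most $d|S|$ steps by members of $S$. Satisfiability of $S$ can be decided in time $O(n^2)$.*

*Proof.* By induction and the minimality of $M^*$, the result of a run refines every coalition structure in which all acting players are content.

Let members of $S$ act as long as possible. Each step reduces the number of blocks in the acting player's configuration, so each player acts at most $d$ times. If all members of $S$ end up content, we have found $\Pi_S$. Otherwise, the configuration of some member has no stable coarsening, and $S$ is not satisfiable. Each step takes time $O(n)$. ∎

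### 4.2 Testing Existence

Assume now that no type is linking and that the degree is at most $\Delta$. Each step then merges the acting player's coalition with exactly one other coalition. Different runs may send a player to different known players. The next lemma shows that these targets are closely related. The *join* of two partitions is their finest common coarsening.

**Lemma 9.** *Let $M_1,M_2$ be configurations of one type whose join $J$ has a stable coarsening. Let $w$ be a position that is with $0$ in $M_1^*$ but not in $M_1$. Then every position that is with $0$ in $M_2^*$ lies in the $J$-block of $0$ or in the $J$-block of $w$.*

*Proof.* If $J$ separates $0$ and $w$, let $M=J$. Otherwise, obtain $M$ from $J$ by splitting the $M_1$-block of $w$ off the block of $0$. In both cases $M$ coarsens $M_1$, refines $J$, and separates $0$ from $w$.

Hence $M^*$ exists and coarsens $M_1^*$, so it merges the blocks of $0$ and $w$. As the type is not linking, it merges nothing else. Thus $M^*$ is a stable coarsening of $J$ whose block of $0$ is the union of the $J$-blocks of $0$ and $w$. Since $M_2^*$ refines $M^*$, the claim follows. ∎

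Let $U$ be a set of players all of whose subsets of size at most $r$ are satisfiable. For $s\le r$, define a graph $H_s$ on all players. Two players are adjacent if they lie in a common scope and share a coalition of $\Pi_S$ for some $S\subseteq U$ with $|S|\le s$. These graphs grow with $s$ and have at most $d^2n$ edges.

**Lemma 10.** *For all $s$ and $\eta>0$ there is a number $L(s)$, depending only on $s,\eta,d,\Delta$, with the following property. If $r\ge2ds$, one can delete at most $\eta n$ edges from $H_s$ so that every component has at most $L(s)$ players.*

*Proof.* We consider only runs by members of $U$. For each player $i$ who acts in some run, fix a shortest run that ends with a step of $i$. Fix also a known player $w(i)$ whom $i$ joins in that step. Let $F$ be the graph with the edges $\{i,w(i)\}$. It has degree at most $\Delta$, and each of its components contains at most one cycle.

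Let $f(0)=0$ and $f(\ell)=(d+2)f(\ell-1)+1$. We claim that after a run of length $\ell\le r/2$, members of the same coalition are at distance at most $f(\ell)$ in $F$.

We use induction on $\ell$. Suppose that in the last step $i$ joins a known player $x$. Let $M_2$ be the configuration of $i$ before this step. Let $M_1$ be the configuration of $i$ before the last step of the run fixed for $i$. Both result from runs of length at most $\ell-1$.

At most $2\ell\le r$ players, including $i$, act in the two full runs, so some coalition structure makes all of them content. It coarsens the results of both runs. Hence the join of $M_1$ and $M_2$ has a stable coarsening.

By Lemma 9, $x$ is connected to $i$ or to $w(i)$ by a chain of at most $d$ pairs, each lying in a block of $M_1$ or of $M_2$. By induction, the distance from $i$ to $x$ is at most $d\,f(\ell-1)+1$. Both merged coalitions have diameter at most $f(\ell-1)$, which proves the claim.

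By Proposition 8, the ends of each edge of $H_s$ are therefore joined by a path in $F$ of length at most $f(ds)$. Fix one such path for each edge. Since $F$ has bounded degree, each edge of $F$ lies on at most $c$ of these paths, for some $c=c(s,d,\Delta)$.

We can split $F$ into components of bounded size by deleting at most $\eta n/c$ edges. To do so, in each component with more than $2c/\eta$ vertices, delete a cycle edge if there is one and root the resulting tree. Then repeatedly cut off a minimal rooted subtree with at least $2c/\eta$ vertices.

Finally, delete from $H_s$ every edge whose path has lost an edge. These are at most $\eta n$ edges, and each remaining component lies within one piece of $F$. ∎

**Proposition 11.** *If no type is linking, then for all $\Delta$ and $\varepsilon>0$ there is an $\varepsilon$-tester with a constant number of queries. It never rejects a game that has a Nash-stable outcome.*

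*Proof.* Let $\eta=\varepsilon/(8(\Delta+1))$ and $q=\lceil d^2/\eta\rceil$. Define
$$s_0=1,\qquad s_{h+1}=(d+1)L(s_h)s_h+1,\qquad r=2ds_q .$$
Call a minimal unsatisfiable set of at most $r$ players an *obstruction*. We show that $\iota(G)<\varepsilon n$ if fewer than $\varepsilon n/2$ players lie in obstructions.

Let $U$ be the set of players in no obstruction. All its subsets of size at most $r$ are satisfiable. For some $h<q$, the graph $H_{s_{h+1}}$ has at most $\eta n$ more edges than $H_{s_h}$. Prune $H_{s_h}$ by Lemma 10, and let $\Gamma$ consist of the resulting components.

Then $\Gamma$ separates the ends of at most $2\eta n$ edges of $H_{s_{h+1}}$. Each such edge lies in at most $\Delta+1$ scopes. So at most $\varepsilon n/4$ scopes contain such an edge.

Let $i\in U$ be a player whose scope contains none. At most $d+1$ coalitions of $\Gamma$ meet this scope. Take a spanning tree of each in $H_{s_h}$, and for each tree edge a set of at most $s_h$ players that witnesses it. Let $T$ consist of $i$ and all these witnesses, so that $|T|\le s_{h+1}$.

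The structure $\Pi_T$ coarsens $\Pi_S$ for every $S\subseteq T$, so it keeps each of these coalitions together. Conversely, two members of the scope that are together in $\Pi_T$ are adjacent in $H_{s_{h+1}}$, and hence together in $\Gamma$. Thus $i$ has the same configuration in $\Gamma$ and in $\Pi_T$, and is content. It follows that $\iota(G)<\varepsilon n/2+\varepsilon n/4$.

An obstruction cannot be divided into two parts with disjoint scopes, since solutions for the parts could be combined. So it lies within distance $2r$ of each of its members in the dependency graph.

The tester samples $\lceil4/\varepsilon\rceil$ players and queries all players within distance $2r$ of them. It rejects if the queried set is unsatisfiable. If $\iota(G)\ge\varepsilon n$, it finds an obstruction with probability at least $1-e^{-2}$. ∎

## 5 Lower Bounds

In this section, $\mathcal T$ contains an enemy type of arity $e\ge3$ and a type with a positive singleton.

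### 5.1 Basic Gadgets

A *gadget* is a set of new players who may know each other and some outside players, its *inputs*. A *solution* is a partition of the gadget and its inputs in which all new players are content. When we insert a solution into a larger coalition structure, its blocks without an input become new coalitions. This does not affect players who know no member of the gadget.

**Lemma 12.** *The following gadgets exist.*

* *An* avoider *of at most three given players. It is apart from them in every solution, and may be placed in any coalition that contains none of them. An avoider of nobody is called* free.
* *A* copy *of a player $x$. It is together with $x$ in every solution, and a solution exists.*

*Proof.* Take $e+1$ *guards* of the enemy type who know one another. The avoider has the enemy type and knows the given players, with guards in the remaining positions. In the solutions we construct, all guards stay alone.

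For the copy $p$, take a type with a positive singleton, and let $\{1\}$ be a best singleton. Put $x$ in position 1, and a new avoider of $x$ and $p$ in every other position. In any solution, the coalition of $x$ offers $u(\{1\})>0$, while the own set of $p$ is a subset of $\{1\}$. Hence $p\approx x$. Placing $p$ with $x$ and leaving the avoiders alone is a solution. ∎

Copies allow us to put one player in several positions, and to put a player in their own positions.

Both reductions below start from a graph with $m$ vertices and degree at most $\Delta_0$. They create a bounded number of gadgets for each vertex and edge. Assign the gadgets of an edge to its smaller endpoint. Pad the players of each vertex to a common constant number, using enemy-type players who know guards of that vertex and can stay alone.

The game then has $\Theta(m)$ players and bounded degree. Each query to the game can be answered with $O(1)$ queries to the graph.

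### 5.2 Linking Types

**Proposition 13.** *If $\mathcal T$ contains a linking type, then for some $\Delta$ and $\varepsilon>0$ every $\varepsilon$-tester needs $\Omega(\sqrt n)$ queries.*

*Proof.* Let $M^*$ merge two blocks $X,Y$ of $M$ that do not contain $0$. Given inputs $x,y$, create a player $p$ of the linking type. Fill $X$ with copies of $x$, fill $Y$ with copies of $y$, and fill the positions in the block of $0$ with copies of $p$. Fill each further block with copies of a new free player.

In every solution, the configuration of $p$ is a stable coarsening of $M$, so $x\approx y$. Conversely, if $x\approx y$, we can realize $M^*$. This gadget therefore *ties* $x$ to $y$.

Given a graph, create for each vertex $v$ a free player $v^0$ and an avoider $v^1$ of $v^0$. For each edge $vw$, tie $v^0$ to $w^1$ and $v^1$ to $w^0$. A proper 2-colouring yields a Nash-stable outcome: put $v^0$ in the coalition for the colour of $v$, and $v^1$ in the other.

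Conversely, take any coalition structure and order its coalitions. Colour $v$ according to whether the coalition of $v^0$ precedes that of $v^1$. An edge is properly coloured if all players in its gadgets and in those of its endpoints are content. So some 2-colouring has at most $\Delta_0\,\iota(G)$ monochromatic edges, and (F2) applies. ∎

### 5.3 All Other Types

Consider a gadget with inputs $x,y$ and a distinguished new player $p$, its *output*.

* It is a *selector* if every solution has $p\approx x$ or $p\approx y$, and there are solutions with $p\approx x\not\approx y$ and with $p\approx y\not\approx x$.
* It is a *release gate* if every solution with $x\not\approx y$ has $p\approx x$ or $p\approx y$, and there are solutions with $p\approx x\not\approx y$ and with $p\not\approx x\approx y$.

**Lemma 14.** *A type that is neither a follower type nor a quorum type yields a selector or a release gate.*

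*Proof.* The output $p$ has the given type. We distinguish four cases. In the first two, the type has a positive singleton, and $\{1\}$ is a best singleton.

*Case 1: some set $T\not\ni1$ has $u(T)\ge u(\{1\})$.* Choose $T$ inclusion-minimal and pick $j\in T$. Put $x$ in position 1 and $y$ in position $j$. Fill the rest of $T$ with avoiders of $x$, and all remaining positions with avoiders of $x$ and $p$.

In a solution with $x\not\approx y$, the coalition of $x$ offers exactly $u(\{1\})$. If $p\not\approx x$, the own set of $p$ is a subset of $T$ of at least this value. By minimality it equals $T$, so $p\approx y$.

Both choices are possible when $x\not\approx y$. Either $p$ joins $x$, or $p$ and the avoiders in $T$ join $y$. All other avoiders stay alone. In both cases $p$ is content, because $\{1\}$ is a best singleton. The gadget is thus a release gate if it has a solution with $p\not\approx x\approx y$, and a selector otherwise.

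*Case 2: every set $T\not\ni1$ has $u(T)<u(\{1\})$.* The type is not a follower type, so there are disjoint sets $S\ni1$ and $T$ with $u(T)\ge u(S)$. Choose such a pair with $S$ inclusion-minimal. Then $S\ne\{1\}$, so we can pick $j\in S\setminus\{1\}$. Put $x$ in position 1 and $y$ in position $j$. Fill the rest of $S$ with free players, and all remaining positions with avoiders of $x$.

If $x\not\approx y$, the positions in the coalition of $x$ form a proper subset of $S$ that contains 1. By minimality, this set is strictly better than every disjoint set. So $p$ is content exactly if $p\approx x$.

If $x\approx y$, let the players in $S$ join $x$. Let those in $T$ form a new coalition, and leave the others alone. Let $p$ take a best option other than joining $x$. Its value is at least $u(T)\ge u(S)$, so $p$ is content. Hence we have a release gate.

*Case 3: (Q1) holds and (Q2) fails.* For a positive set $A$, fill all positions of $A$ with copies of a single player. This simulates a type in which $A$ is merged into one position. By (Q1), the merged position is its only positive singleton.

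If the simulated type is a follower type, it must therefore follow the merged position. Then $u(S)>u(T)$ for all disjoint $S\supseteq A$ and $T$. If this held for every positive $A$, supersets of positive sets would be positive. Moreover, two disjoint positive sets would each be better than the other, which is impossible. So (Q2) would hold.

Hence some simulated type has a positive singleton and is not a follower type. Case 1 or Case 2 applies to it.

*Case 4: (Q1) holds and (Q3) fails.* Choose acceptable sets $A,B$ such that $C=A\cap B$ is unacceptable and $|A\cup B|$ is minimal. Pick $a\in A\setminus B$ and $b\in B\setminus A$. Put $x$ in position $a$, $y$ in position $b$, and copies of $p$ in $C$. Fill the rest of $A\cup B$ with free players, and all remaining positions with avoiders of $p$.

In a solution, the own set $S$ of $p$ is acceptable and satisfies $C\subseteq S\subseteq A\cup B$. Suppose that $a,b\notin S$. Then $S\cup A$ and $S\cup B$ are smaller than $A\cup B$, so $S\cap A$ and $S\cap B$ are acceptable by minimality. Their union is also smaller than $A\cup B$. Hence their intersection $C$ is acceptable, a contradiction. So $p\approx x$ or $p\approx y$.

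If $x\not\approx y$, we can make the own set equal to $A$ or to $B$ while all other blocks are singletons. By (Q1), $p$ is then content. This is a selector. ∎

With free players as inputs, either gadget has two Nash-stable outcomes whose common refinement separates $p$, $x$ and $y$, and is thus unstable. Together with Lemma 4, this gives the formulation in the abstract. Outside case 1 of Theorem 7, stable outcomes are always closed under common refinement exactly if all types are follower or quorum types.

The next lemma lets release gates take the place of selectors.

**Lemma 15.** *Given a release gate, the following gadgets exist.*

1. *A* team *of four players who are together in every solution, and who jointly act as an avoider of up to four players.*
2. *For teams $X,Y,Z$, a gadget that enforces $Z\approx X$ or $Z\approx Y$ and permits both choices when $X\not\approx Y$. It requires each of the three teams to avoid one player.*

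*Proof.* For the team, take avoiders $z_1,\dots,z_4$. For $h=1,2,3$, apply a release gate to $(z_h,z_{h+1})$ and let both inputs avoid its output. If $z_h\not\approx z_{h+1}$, the output would be with one of them, which is impossible. If all four are together, the outputs can be placed in new coalitions. Each $z_h$ can still avoid one more player.

For the second gadget, represent each team by one of its members. Let $p$ be the output of a release gate on $(Z,X)$, and $p'$ the output of a release gate on $(p,Y)$. Let $X$ avoid $p$, and let $Y$ and $Z$ avoid $p'$.

If $Z\not\approx X$, then $p\approx Z$. If also $Z\not\approx Y$, then $p'$ is with $Z$ or with $Y$, a contradiction.

Now suppose that $X\not\approx Y$. For $Z\approx X$, put $p$ and $p'$ together in a new coalition. For $Z\approx Y$, put $p$ with $Z$, and $p'$ in a new coalition. ∎

**Proposition 16.** *If $\mathcal T$ contains a type that is neither a follower type nor a quorum type, the conclusions of Theorem 7(4) hold.*

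*Proof.* Membership in NP is clear. We reduce from (F1) by way of a Boolean formula.

For each vertex $v$ and colour $c$, take variables $\xi_{v,c,0},\dots,\xi_{v,c,\Delta_0}$. The clauses are:

* $\xi_{v,1,0}\vee\xi_{v,2,0}\vee\xi_{v,3,0}$ for each vertex $v$;
* $\neg\xi_{v,c,j-1}\vee\xi_{v,c,j}$ for all $v$, $c$ and $1\le j\le\Delta_0$;
* $\neg\xi_{v,c,j}\vee\neg\xi_{w,c,l}$ for each colour $c$, whenever $vw$ is the $j$th edge at $v$ and the $l$th edge at $w$.

Each variable occurs once positively and at most twice negatively. A proper 3-colouring satisfies the formula. Conversely, given an assignment, colour $v$ with some $c$ for which $\xi_{v,c,0}$ is true, or arbitrarily if there is none. If the assignment violates $b$ clauses, this colouring has at most $\Delta_0b$ monochromatic edges.

Suppose first that Lemma 14 gives a selector. For each variable $\xi$, create avoiders $\xi^+$ and $\xi^-$ and a selector on them, with output $s_\xi$. For each clause $K$, apply a selector to the outputs $s_\xi$ of its first two variables. If $K$ has a third variable, apply another selector to the result and that variable's output. Call the final output $s_K$. Let $\xi^-$ avoid $s_K$ if $\xi$ occurs positively in $K$, and let $\xi^+$ avoid $s_K$ if $\xi$ occurs negatively.

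If Lemma 14 gives a release gate, make each $\xi^\pm$ and each output a team, and use Lemma 15(2) in place of the selectors. No team has to avoid more than four players. The following arguments apply to both versions.

Given a satisfying assignment, put all $\xi^\pm$ in different coalitions. Let $s_\xi$ join $\xi^+$ if $\xi$ is true, and $\xi^-$ otherwise. Let $s_K$ join $s_\xi$ for a variable $\xi$ whose literal satisfies $K$. The two inputs of every selector are apart, so these choices extend to solutions. No $\xi^\pm$ is with an output that it avoids. The outcome is therefore Nash-stable.

Conversely, take any coalition structure, and set $\xi$ to true if and only if $s_\xi\approx\xi^+$. Let $K$ be a clause such that all players in the gadgets of $K$ and of its variables are content. Then $s_K\approx s_\xi$ for some variable $\xi$ of $K$.

* If $\xi$ is true, then $s_K\approx\xi^+$, so $\xi$ occurs positively in $K$.
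* If $\xi$ is false, then $s_K\approx\xi^-$, so $\xi$ occurs negatively in $K$.

In both cases $K$ is satisfied. Each discontent player thus accounts for at most three violated clauses. Hence some 3-colouring has at most $3\Delta_0\,\iota(G)$ monochromatic edges. Since $n=\Theta(m)$, all claims follow from (F1). ∎

## 6 Preference Extensions

### 6.1 Friends, Enemies and Neutrals

Call an extension of FEN ballots *strictly monotone* if adding a friend always improves a coalition, adding an enemy always worsens it, and neutral players are irrelevant. Rey and Rey prove this property for their model.

Under such an extension, a ballot without friends gives an enemy type. A ballot with a friend gives a type with a positive singleton, which is not a quorum type. Case 3 of Theorem 7 therefore cannot occur, and only the two extremes remain.

**Corollary 17.** *Fix a strictly monotone extension and a finite set of admissible ballot forms, one of which has at least three enemies and no friend.*

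*If every ballot with a friend gives a follower type, the existence of a Nash-stable outcome can be decided in polynomial time. In games of bounded degree it can be tested with a constant number of queries.*

*Otherwise, the problem is NP-complete, even with a linear gap. For some $\Delta$ and $\varepsilon>0$, testing then needs $\Omega(n)$ queries.*

For additive values $w_1,\dots,w_k$, the most demanding comparison in Definition 3 puts all negative positions in $S$ and all other positive positions in $T$. So an additive type is a follower type exactly if
$$w_j>\sum_{l\ne j}|w_l|\quad\text{for some position } j .$$

Examples 2 and 6 settle the question of other norms in the distance-based model.

**Corollary 18.** *For distance-based preferences under any norm of $(\delta^+,\delta^-)$, the conclusions of Theorem 7(4) hold. This is so even if every ballot strictly ranks either three friends or three enemies, and nobody else.*

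### 6.2 The Role of Enemies

The assumption in Theorem 7 cannot be reduced to a single enemy. Call a type of arity $k\ge1$ *undemanding* if $u(S)=1$ for all $S\neq\emptyset$. Such a player is content exactly if at least one known player is present. For $k\ge2$, this is neither a follower type nor a quorum type.

The next result, and no other in this paper, relies on a preprint of Chen, Wein and Zhang (2025). They show that, in a digraph with positive arc lengths, one can decide in polynomial time whether some simple path between two given vertices is longer than a shortest one.

**Proposition 19.** *If every player is undemanding or has the enemy type of arity one, the existence of a Nash-stable outcome can be decided in polynomial time.*

*Proof.* Draw an arc from each player to each player they know. Call it a friend arc or an enemy arc according to the type of its tail. Call a simple directed cycle *good* if its number of enemy arcs is not exactly one. We claim that a stable outcome exists if and only if every player can reach a good cycle.

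In a stable outcome, let each undemanding player point to a friend in their coalition, and each other player to their enemy. Following the pointers leads to a cycle. This cycle cannot change coalition exactly once, so it is good.

Conversely, take a maximal family of disjoint good cycles. Every player can reach this family. Cut the cycles at their enemy arcs and make each piece a coalition. Place the remaining players in order of their distance to the family. An undemanding player joins a friend who is already placed, and any other player opens a new coalition. The result is stable.

It remains to test each sink strong component for a good cycle. A cycle of friend arcs is good. If there is none, number the vertices by $\pi(v)\in\{1,\dots,n\}$ so that $\pi$ increases along friend arcs. Give the arc $(v,w)$ the length $\pi(w)-\pi(v)$, plus $n$ if it is an enemy arc.

All lengths are positive, and the length of a cycle is $n$ times its number of enemy arcs. So we seek a simple cycle of length greater than $n$. For each arc $(v,w)$, a shortest path from $w$ to $v$ closes a cycle of length at least $n$. If this length exceeds $n$, we are done. Otherwise, the cited algorithm decides whether a longer simple path exists. ∎

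## 7 Conclusion and Future Work

We have classified Nash stability for all finite sets of preference types that allow a player to know at least three enemies and nobody else. Unless singletons are always stable, and assuming P ≠ NP, the tractable sets are exactly those consisting of follower and quorum types. Among these, linking types are the only obstacle to testing with a constant number of queries.

Several questions remain open. For linking types, we have not determined the query complexity between $\Omega(\sqrt n)$ and $O(n)$. Without the assumption on enemies the classification is incomplete, and Proposition 19 shows that further tractable cases appear. Our theorem also does not cover restrictions across players, such as symmetry, or preferences that depend on the number of unknown players in a coalition. Finally, it would be interesting to classify individual stability, where a player's options also depend on those who know them.

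## References

* C. Ballester (2004). NP-completeness in hedonic games. *Games and Economic Behavior* 49.
* S. Banerjee, H. Konishi and T. Sönmez (2001). Core in a simple coalition formation game. *Social Choice and Welfare* 18.
* I. Benjamini, O. Schramm and A. Shapira (2008). Every minor-closed property of sparse graphs is testable. *STOC*.
* M. Bodirsky and J. Kára (2008). The complexity of equality constraint languages. *Theory of Computing Systems* 43.
* A. Bogdanov, K. Obata and L. Trevisan (2002). A lower bound for testing 3-colorability in bounded-degree graphs. *FOCS*.
* A. Bogomolnaia and M. O. Jackson (2002). The stability of hedonic coalition structures. *Games and Economic Behavior* 38.
* F. Brandt, M. Bullinger and L. Tappe (2022). Single-agent dynamics in additively separable hedonic games. *AAAI*.
* K. Chen, N. Wein and Y. Zhang (2025). A polynomial-time algorithm for the next-to-shortest path problem on positively-weighted directed graphs. arXiv preprint.
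* H. Fichtenberger, A. Krivošija and A. Rey (2019). Testing individual-based stability properties in graphical hedonic games. *AAMAS*. See also arXiv:1812.09249.
* M. Gilboa (2024). A characterization of complexity in public goods games. *ICALP*.
* O. Goldreich and D. Ron (2002). Property testing in bounded degree graphs. *Algorithmica* 32.
* A. M. Kerkmann, J. Lang, A. Rey, J. Rothe, H. Schadrack and L. Schend (2020). Hedonic games with ordinal preferences and thresholds. *Journal of Artificial Intelligence Research* 67.
* C. Papadimitriou and B. Peng (2021). Public goods games in directed networks. *EC*.
* D. Peters (2016). Graphical hedonic games of bounded treewidth. *AAAI*.
* D. Peters and E. Elkind (2015). Simple causes of complexity in hedonic games. *IJCAI*.
* E. Petrank (1994). The hardness of approximation: gap location. *Computational Complexity* 4.
* A. Rey and L. Rey (2022). FEN-hedonic games with distance-based preferences. arXiv:2201.13158.
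* T. J. Schaefer (1978). The complexity of satisfiability problems. *STOC*.
* S.-C. Sung and D. Dimitrov (2010). Computational complexity in additive hedonic games. *European Journal of Operational Research* 203.
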